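# The Data Cost of Kernelized Predictive Control: A Limit for Every Fixed Explicit Kernel and an Approximate Fundamental Lemma for Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kernelized data-enabled predictive control (DeePC) predicts future outputs from a kernel evaluated at the initial trajectory and the future inputs. Its guarantees depend on the error of this explicit predictor. We determine, to leading order in the exponent, how much data a small error requires. We consider Lipschitz systems on a cube with $n$ measured states, $m$ inputs and independent uniform excitation, and allow any kernel fixed before the experiment. For contraction rate $L<1$ and a horizon equal to the settling time, a worst-case root-mean-square error $\varepsilon$ in steady state takes $\exp\{(1+o(1))\,m\log^2(1/\varepsilon)/(2\log(1/L))\}$ samples. The lower bound holds for noise-free first-order systems, and it stays superpolynomial under any finite order of smoothness. We then remove the obstruction by using a kernel that is a sum over time and also acts on the future outputs. For such kernels we prove an approximate Fundamental Lemma: with high probability, the windows of one experiment approximately span every trajectory whose individual states were visited often enough. No stability or controllability is needed, and small bounded output noise is allowed. For $L\le1$ and noise-free steady-state data, the resulting predictor needs $\varepsilon^{-(n+m)}$ samples, up to logarithms and a polynomial in the horizon. No method has a better exponent.

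**Index Terms**—Data-driven control, Fundamental Lemma, kernel methods, nonlinear systems, predictive control, sample complexity.

## I. Introduction

A predictive controller can be built from measurements when a first-principles model is unavailable. Experiments are costly, so the amount of data that a design needs is a basic criterion for choosing it.

An indirect design fits a one-step model and iterates it over the horizon. A direct design works with recorded windows that are as long as the horizon. For linear systems, the Fundamental Lemma [1] shows that few windows span all trajectories, which is the basis of DeePC [2]. The two designs have been compared in detail in the linear case [3]–[5].

For nonlinear systems, Huang, Lygeros and Dörfler [6] proposed robust and kernelized DeePC (RoKDeePC). It regresses the future outputs on the initial trajectory and the future inputs, and robustifies the resulting control problem. Its cost guarantee contains a prediction error bound $\beta_e$, which is assumed. The closed-loop guarantees of [7] likewise require a small error of this predictor. Koopman predictors with fixed dictionaries [8], [9] have the same explicit form. These works do not determine how much data the best kernel needs.

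Another line of work seeks implicit representations. Kernels that are summed over time appear in [10], [11], where [11] obtains exact lemmas for linear, Hammerstein and flat systems. A behavioral framework in kernel spaces is developed in [12]. Polynomial behaviors are represented in [13] under a rank condition on the lifted data.

In this paper, we show that the choice between explicit and implicit representations decides whether direct control of Lipschitz systems is possible with polynomially many samples. Throughout, the state is measured and stays in a cube, and the excitation is independent and uniform.

- For nonexpansive systems in steady state, we find the data requirement of the best explicit predictor whose kernel is fixed in advance (Theorem III.1). It is superpolynomial, also for finitely smooth systems (Theorem III.4). A similar bound applies to the decisions of quadratic RoKDeePC (Theorem III.3).
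- For all Lipschitz systems, we prove an approximate Fundamental Lemma with time-additive kernels (Theorem IV.1). It gives a DeePC formulation with a deterministic cost certificate under bounded noise, with no assumption on the prediction error (Corollary IV.2).
- On the system class and data of Theorem III.1, this formulation attains the exponent that is optimal among all direct and indirect methods (Theorem V.1).

Several tools are borrowed. Lower bounds for linear methods from orthogonal families, such as parities, are classical [14], [15], and Gaussian process regression is known to be suboptimal for compositional functions [16]. Exponents of the form $\log^2(1/\varepsilon)$ are known from the metric entropy of general fading-memory operators [17]. What is new here is that a single measured, time-invariant state already forces this cost, with the exact constant, even though the kernel centers depend on the unknown system. The proof of our lemma adapts the performance difference identity [18] and stagewise importance weighting [19] from reinforcement learning.

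Section II defines the setting. Section III treats explicit predictors, and Section IV develops the implicit formulation. Section V compares their data requirements, and Section VI concludes.

## Notation

We write $|x|$ for the maximum norm, $\|x\|$ for the Euclidean or Hilbert norm, $\|x\|_1$ for the 1-norm, and $x_{[i]}$ for the $i$th entry of $x$. Distances to sets are taken in the maximum norm, and $[N]=\{1,\dots,N\}$. Logarithms are natural. Unless stated otherwise, $C$ denotes constants that depend only on $n$, $m$ and the initial length $T_{\rm ini}$.

## II. Kernel Predictors for Lipschitz Systems

### A. System Class and Data

Consider the system
$$y_t=f(y_{t-1},u_t),\qquad y_t\in[0,1]^n,\quad u_t\in[0,1]^m. \tag{1}$$
For $L>0$, let $\mathcal F_L$ be the set of maps $f:[0,1]^{n+m}\to[0,1]^n$ with
$$|f(y,u)-f(y',u')|\le L|y-y'|+|u-u'|. \tag{2}$$
We use the following excitation throughout.

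**Assumption 1.** Each $u_t$ is uniform on $[0,1]^m$ and independent of $\mathcal P_{t-1}$, where $\mathcal P_t$ is the $\sigma$-algebra generated by the inputs and outputs up to time $t$.

The *record* consists of $(u_t,y_t)$ for $t\in[T]$. The experiment is in *steady state* if $(u_t,y_t)_{t\in\mathbb Z}$ is stationary. A steady state exists by compactness, and it is unique if $L<1$. We assume steady state in Sections III and V only.

### B. Explicit Kernel Predictors

Fix $T_{\rm ini}\ge1$ and a horizon $N\ge1$. The regressors are
$$x_j={\rm col}(u_{j-T_{\rm ini}+1},\dots,u_j,\ y_{j-T_{\rm ini}+1},\dots,y_j,\ u_{j+1},\dots,u_{j+N}).$$
The record gives $H_c=T-T_{\rm ini}-N+1$ Hankel columns, indexed by $T_{\rm ini}\le j\le T-N$. The task is to predict $y_{T+N}$ from $x_T$, which contains the latest initial trajectory and $N$ fresh inputs.

**Definition II.1.** An *explicit kernel predictor* has the form
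$$y_{\rm prd}=\alpha_0+\sum_j\alpha_jK(x_j,x_T). \tag{3}$$
Here $K$ is any measurable real function fixed before the experiment, and the coefficients $\alpha_0,\alpha_j\in\mathbb R^n$ are any measurable functions of the record.

The kernel need not be continuous or positive semidefinite. It may depend on $T$, $N$, $L$ and the target accuracy. The definition includes the last block of the predictor of [6],
$$Y_{\rm F}(\mathbf K+\gamma I)^{-1}k(x_T), \tag{4}$$
where $Y_{\rm F}$ holds the recorded future outputs, $\mathbf K$ is the Gram matrix and $k(x)={\rm col}_j\,K(x_j,x)$.

A predictor is *$\varepsilon$-accurate* on a class if $\mathbb E|y_{\rm prd}-y_{T+N}|^2\le\varepsilon^2$ for every system in the class and every noise-free steady-state experiment. This is weaker than a uniform error bound.

We need two elementary facts. The first is the standard dimension argument [14], [15].

**Lemma II.2.** *Let an event $E$ be the disjoint union of finitely many events $E_\omega$ with $\mathbb P(E_\omega)\le\pi$. Let $\theta_\omega$ be random signs, defined on a separate probability space, with $\mathbb E_\theta[\theta_\omega\theta_{\omega'}]=0$ for $\omega\ne\omega'$. Put $F_\theta=\sum_\omega\theta_\omega\mathbf 1_{E_\omega}$. Every function space $\mathcal W$ that does not depend on $\theta$ satisfies*
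$$\mathbb E_\theta\min_{v\in\mathcal W}\int_E(F_\theta-v)^2\,d\mathbb P\ \ge\ \mathbb P(E)-\pi\dim\mathcal W .$$

*Proof.* Only the elements of $\mathcal W$ that lie in $L^2(E)$ matter. For a unit vector $e\in L^2(E)$, the Cauchy–Schwarz inequality gives $\mathbb E_\theta\langle F_\theta,e\rangle^2=\sum_\omega(\int_{E_\omega}e\,d\mathbb P)^2\le\pi$. Sum over an orthonormal basis and subtract from $\|F_\theta\|^2=\mathbb P(E)$. ∎

**Lemma II.3.** *Let $(\xi_t)$ be a stationary sequence with at most $M$ values. The probability that $\xi_t$ occurs fewer than $\nu$ times among $\xi_{t-W},\dots,\xi_{t-1}$ is at most $\nu M/W$.*

*Proof.* Among the times $t\in[W]$, only the first $\nu$ occurrences of each value can have this property. Take expectations and use stationarity. ∎

## III. Data Requirement of Explicit Kernel Predictors

### A. The Exponent of the Best Kernel

Let $H^\star$ be the least $H_c$ for which some explicit kernel predictor is $\varepsilon$-accurate on $\mathcal F_L$. Let $N_\varepsilon$ be the number of $k\in\{0,\dots,N-1\}$ with $L^k>\varepsilon$, and define
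$$S=m\sum_{k=0}^{N_\varepsilon-1}\log\frac{L^k}{\varepsilon},\qquad \Delta=\log\frac1\varepsilon+N_\varepsilon\log(2N).$$

**Theorem III.1.** *For all $L\in(0,1]$, $\varepsilon\in(0,1/2]$ and $N\ge1$,*
$$|\log H^\star-S|\le C\Delta . \tag{5}$$
*The upper bound is attained by (4) with a positive semidefinite kernel.*

Two regimes are of particular interest. If $L<1$ is fixed and $N=\lceil\log(1/\varepsilon)/\log(1/L)\rceil$ is the settling time, then
$$\log H^\star=(1+o(1))\,\frac{m\log^2(1/\varepsilon)}{2\log(1/L)}\qquad(\varepsilon\to0). \tag{6}$$
If $L=1$, $N\to\infty$ and $\log N=o(\log(1/\varepsilon))$, then $H^\star=\varepsilon^{-(1+o(1))mN}$.

*Proof of the upper bound.* Let $N'=\min\{N,3N_\varepsilon\}$. Partition the regressors by dividing each coordinate of $y_j$ into $\lceil4/\varepsilon\rceil$ equal intervals, and each coordinate of $u_{j+N-k}$ into $\lceil4NL^k/\varepsilon\rceil$ equal intervals for $0\le k<N'$. The number $M$ of cells satisfies
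$$\log M\le S+n\log(5/\varepsilon)+3mN_\varepsilon\log(5N).$$

Within a cell, (2) shows that the last $N'$ inputs change $y_{j+N}$ by at most $\varepsilon/4$. The remaining variation is also at most $\varepsilon/4$. If $N'=N$, this follows from the partition of $y_j$. Otherwise it follows from $L^{N'}\le\varepsilon^3$.

Let $K(x,x')=1$ if $x$ and $x'$ share a cell and $K(x,x')=0$ otherwise, and take $\gamma=\varepsilon/4$. If $i\ge1$ columns lie in the cell of $x_T$, then (4) returns $i/(i+\gamma)$ times their mean output. Its error is then at most $3\varepsilon/4$.

By Lemma II.3 with $\nu=N$ and $W=H_c+N-1$, the probability that $i=0$ is at most $NM/H_c$. In that case the error is at most one. Hence $H_c=\lceil4NM/\varepsilon^2\rceil$ suffices. ∎

### B. A Family of Hard First-Order Systems

For the lower bound, we let a scalar state carry both a clock and a running product of signs. We take $n=1$. For $n>1$, the other coordinates are set to zero.

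Let
$$\kappa=\frac1{10mN},\qquad\lambda=L(1-4\kappa),\qquad\eta=\frac{4\varepsilon}\kappa .$$
Then $\lambda^i\ge L^i/2$ for $i\le N$. Let $J$ be the largest element of $[N-1]$ with $\eta\lambda^{-J}\le\kappa^3/16$, and let $J=0$ if there is none. Define
$$p_k=\frac{\kappa\lambda^k}8,\qquad a_k=\eta\lambda^{k-J},\qquad M_k=\Big\lfloor\frac\kappa{2a_k}\Big\rfloor,\qquad D=\prod_{k=0}^{J-1}M_k^m .$$

We have $L^J>\varepsilon$, so $J<N_\varepsilon$. For $k<J$ we have $M_k\ge\kappa^2L^{J-k}/(32\varepsilon)$. For $J<i<N$, the maximality of $J$ gives $L^i/\varepsilon<128/\kappa^4$. Therefore
$$\log D\ge S-m\log\frac1\varepsilon-mN_\varepsilon\log\frac{128}{\kappa^4}\ge S-C\Delta. \tag{7}$$
If $J=0$, then $S\le C\Delta$ and the lower bound is trivial. We assume $J\ge1$, so that $a_k\le\kappa^2p_k/2$.

The system has three ingredients.

1. *Signs.* For $0\le k<J$, partition $[0,1]^m$ into cubes $\Omega$ of side $1/M_k$ and choose signs $\theta_{k,\Omega}\in\{\pm1\}$. For $u\in\Omega$, set
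$$v_k(u)=\theta_{k,\Omega}\min\{1,\ M_k\,{\rm dist}(u,\partial\Omega)/\kappa\}.$$
This function is $(M_k/\kappa)$-Lipschitz.
2. *Clock levels.* Let $b_k(y)=y-p_k$ for $|y-p_k|\le a_k$. On both sides, let $b_k$ return linearly to zero with slope $-\kappa$ and vanish beyond. Its support lies in $I_k=[(1-\kappa)p_k,(1+\kappa)p_k]$, and these intervals are disjoint.
3. *Gates.* Let $\zeta(u)=p_0+a_0$ for $u_{[1]}\le\kappa$ and $\zeta(u)=0$ for $u_{[1]}\ge2\kappa$. Let $\chi(u)=0$ for $u_{[1]}\le2\kappa$ and $\chi(u)=1$ for $u_{[1]}\ge3\kappa$. Both are linear in $u_{[1]}$ in between.

Define $f_\theta(y,u)=\chi(u)G(y,u)+\zeta(u)$, where
$$G(y,u)=\lambda\Big[\min\{y,2p_0\}+\sum_{k=0}^{J-1}(v_k(u)-1)\,b_k(y)\Big]. \tag{8}$$

**Lemma III.2.** *The family $(f_\theta)$ has the following properties.*

*(i) Each $f_\theta$ belongs to $\mathcal F_L$.*

*(ii) If $\chi(u)=1$ and $k<J$, then $f_\theta(p_k\pm a_k,u)=p_{k+1}\pm v_k(u)a_{k+1}$.*

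*(iii) For almost every input sequence, any $T_{\rm ini}$ consecutive outputs take at most $2^{J+T_{\rm ini}}$ joint values as $\theta$ varies.*

*Proof.* The slopes of $G(\cdot,u)$ are $0$, $\lambda$, $\lambda v_k$ and $\lambda(1+\kappa(1-v_k))$. They are bounded in modulus by $\lambda(1+2\kappa)\le L(1-2\kappa)$. Also, $G(0,u)=0$, and $G\ge\lambda(y-2a_k)\ge0$ on $I_k$. Thus
$$0\le G(y,u)\le(1-2\kappa)\min\{y,2p_0\}\le\kappa/4. \tag{9}$$
The variations of $\chi$, $G$ and $\zeta$ contribute at most $1/4$, $\max_ka_kM_k/\kappa\le1/2$ and $1/4$ to the Lipschitz constant in $u$. This proves (i). Substitution in (8) gives (ii).

Call an input with $u_{[1]}\le2\kappa$ a reset. After a reset the state is $\zeta(u)$, which does not depend on $\theta$. Almost surely, every time is preceded by a reset.

Between resets, (9) gives $y_t\le(1-2\kappa)y_{t-1}$. Since $(1-2\kappa)(1+\kappa)<1-\kappa$, the state lies in each $I_k$ at most once. A step reads at most one entry of $\theta$, and it does so only if the state lies in some $I_k$. For fixed inputs, each output is therefore computed by a binary decision tree of depth at most $J$. Each further output adds at most one query, which proves (iii). ∎

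Property (iii) is what permits arbitrary kernels. The record as a whole may reveal $\theta$, but each kernel center depends on only a few of its entries.

*Proof of the lower bound in Theorem III.1.* Fix all inputs up to time $T$, and regard (3) as a function of the $N$ future inputs. By Lemma III.2(iii), both $x_j$ and the past part of $x_T$ take at most $2^{J+T_{\rm ini}}$ values as $\theta$ varies. Whatever its coefficients, the predictor thus lies in a space $\mathcal W$ that contains the constants, does not depend on $\theta$, and satisfies
$$\dim\mathcal W\le1+H_c\,4^{J+T_{\rm ini}}. \tag{10}$$

Put $t_0=T+N-J>T$. Let $E$ be the event that the first entry of $u_{t_0}$ is at most $\kappa$ and that
$$\chi(u_{t_0+k+1})=|v_k(u_{t_0+k+1})|=1\qquad(0\le k<J).$$
This event does not depend on $\theta$, and $\mathbb P(E)\ge\kappa(1-(3+2m)\kappa)^J\ge\kappa/2$.

Split $E$ according to the cubes $\omega=(\Omega_0,\dots,\Omega_{J-1})$ that contain the last $J$ inputs. Then $\mathbb P(E_\omega)\le\kappa/D$. On $E_\omega$, Lemma III.2(ii) gives
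$$y_{T+N}=p_J+\eta\,\theta_\omega,\qquad\theta_\omega=\prod_{k<J}\theta_{k,\Omega_k}.$$

Choose the entries of $\theta$ independently and uniformly. The $\theta_\omega$ are then orthonormal. By Lemma II.2, the mean-square error averaged over $\theta$ is at least $\eta^2\kappa\,(1/2-\dim\mathcal W/D)$.

If the right side of (10) is at most $D/4$, this error is at least $4\varepsilon^2/\kappa>\varepsilon^2$ for almost every past input. Hence $\varepsilon$-accuracy requires $H_c\ge D/(8\cdot4^{J+T_{\rm ini}})$. The claim follows from (7) and $J<N_\varepsilon$. ∎

The systems $f_\theta$ are scalar, noise-free and contractive. Every point of their invariant interval $[0,p_0+a_0]$ can be reached from every state in one step. On a class that contains them, the error bound assumed in [6], [7] cannot be reduced to $\varepsilon$ with fewer than $e^{S-C\Delta}$ columns.

The same proof bounds the size of any fixed dictionary of functions of $x_T$, regardless of the amount of data. It therefore also applies to Volterra predictors and to linear Koopman predictors with fixed lifting functions.

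### C. Consequence for RoKDeePC

A controller might decide well without predicting well, so we also bound its decisions. After minimization over $g$, the quadratic RoKDeePC cost of [6], without input cost or output constraints, is
$$c_q(u)=\min_g\ \|Y_{\rm F}g-r\|_Q^2+\lambda_g\|g\|^2+\lambda_k'\|(\mathbf K+\gamma I)g-k(x_T)\|^2 .$$
This is a polynomial of degree at most two in $k(x_T)$. So is the quadratic cost of certainty-equivalence control with (4). We consider the terminal tracking task whose true cost $c_{\rm sys}(u)$ is the squared distance of the first entry of $y_{T+N}$ from $1$.

**Theorem III.3.** *Let $L\in(0,1]$ and $\varepsilon\in(0,1/2]$, and fix a kernel. Let $c_q(u)$ be any polynomial of degree at most two in $k(x_T)$ whose coefficients are functions of the record. Suppose that $\log H_c<S/4-C\Delta$, with $C$ sufficiently large. Then, for almost every past input sequence, there are $f\in\mathcal F_L$ and future input sequences $u,u'$ that differ in a single move such that*
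$$c_{\rm sys}(u)\ge c_{\rm sys}(u')+\varepsilon\qquad\text{but}\qquad c_q(u)\le c_q(u').$$

*Proof.* By (7), the hypothesis implies $J\ge1$. Keep the tuples $\omega$ whose cubes all have a center with first entry at least $1/2$. There are $D'\ge2^{-J}D$ of them.

Let $u_\omega^\pm$ be zero before time $t_0$, reset the state to $p_0\pm a_0$ at time $t_0$, and then run through the centers of the cubes in $\omega$. The terminal output is $p_J\pm\eta\theta_\omega$, so
$$c_{\rm sys}(u_\omega^-)-c_{\rm sys}(u_\omega^+)=4\eta(1-p_J)\,\theta_\omega .$$
This difference has modulus at least $\varepsilon$.

Suppose that the conclusion fails. Then the matrix with entries $c_q(u_\omega^-)-c_q(u_\omega^+)$, with rows indexed by $\theta$ and columns by $\omega$, has the strict sign pattern $(\theta_\omega)$. For every $\theta$, the function $c_q$ lies in the span of the products of two elements of $\mathcal W$. The matrix therefore has rank at most $(\dim\mathcal W)^2$.

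Forster's theorem [20] states that a real matrix with the sign pattern of $A\in\{\pm1\}^{a\times b}$ has rank at least $\sqrt{ab}/\|A\|$, where $\|A\|$ is the spectral norm. Our sign matrix has orthogonal columns, so this bound equals $\sqrt{D'}$. Hence $(\dim\mathcal W)^4\ge2^{-J}D$. By (7) and (10), this contradicts the hypothesis. ∎

Thus no choice of the regularization parameters, even a data-dependent one, avoids a superpolynomial data requirement in regime (6).

### D. Smooth Systems

The obstruction is not caused by the corners of (8). Let $\mathcal F_L^s$ consist of the infinitely differentiable $f\in\mathcal F_L$ whose partial derivatives of orders $1,\dots,s$ are bounded by one.

**Theorem III.4.** *For $L\in(0,1]$ and every integer $s\ge1$, there are $c_0,\varepsilon_0>0$, depending on $L,s,m,T_{\rm ini}$, with the following property. If $N\ge3$ and $\varepsilon\le\varepsilon_0$, every explicit kernel predictor that is $\varepsilon$-accurate on $\mathcal F_L^s$ satisfies*
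$$\log H_c\ge c_0\min\{N,\log(1/\varepsilon)\}\,\log(1/\varepsilon).$$

*Proof.* See Appendix A. ∎

## IV. DeePC With a Time-Additive Kernel

In this section, $L>0$ and the initial state are arbitrary, and $\Lambda=\max\{1,L\}^N$. We fix a resolution $h$ with $1/h\in\mathbb N$. The measured outputs $\hat y_t\in[0,1]^n$ may contain any noise, even adversarial noise, with $|\hat y_t-y_t|\le h$.

### A. An Approximate Fundamental Lemma

Let $w=(y_0,u_1,y_1,\dots,u_N,y_N)$ be a sequence with entries in the cubes, and let $z_k=(y_{k-1},u_k,y_k)$ be its $k$th transition. We call $w$ a *trajectory* if it satisfies (1). Let $w_j$, for $j\in[T-N]$, be the window of the experiment that starts at $y_j$, and let $\hat w_j$ be its measurement.

Let $\phi$ map transitions into a real Hilbert space $\mathcal H$, with
$$\|\phi(z)\|\le1,\qquad\|\phi(z)-\phi(z')\|\le L_\phi|z-z'|.$$
We use the feature map and kernel
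$$\Phi(w)=(\phi(z_1),\dots,\phi(z_N))\in\mathcal H^N,\qquad K(w,w')=\sum_{k=1}^N\langle\phi(z_k),\phi(z_k')\rangle. \tag{11}$$
This kernel acts on the future outputs, so Definition II.1 does not cover it.

For $\tau,\delta\in(0,1)$, set
$$\nu_0=\Big\lceil\frac4{h^m\tau^2}\log\frac{3N(2/h)^{n+m}}\delta\Big\rceil .$$
A state $y$ is *visited* if $|\hat y_t-y|\le h$ for at least $N\nu_0$ times $t$ with $N\le t\le T-N$. A trajectory is *covered* if each of $y_0,\dots,y_{N-1}$ is visited. Whether a state is visited can be read from the measurements. The visits to different states may occur at unrelated times, so no recorded window has to resemble the trajectory.

**Theorem IV.1.** *Let $f\in\mathcal F_L$ and let Assumption 1 hold. With probability at least $1-\delta$, the following holds simultaneously for all admissible noise sequences and all covered trajectories $w$. There is $g\in\mathbb R^{T-N}$ with $\|g\|_1\le3N$, $\|g\|\le N\tau$ and*
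$$\Big\|\Phi(w)-\sum_jg_j\Phi(\hat w_j)\Big\|\le N^{3/2}\big(\tau+12L_\phi\Lambda h\big). \tag{12}$$

*Proof.* We split $\Phi(w)$ into $N$ terms, each of which depends on one state and one input. We then obtain each term as a signed average of recorded windows.

*Step 1: decomposition.* Start the system with $y_{k-1}=y$ and $u_k=u$, and let the later inputs be independent and uniform. Define
$$\Psi_k(y,u)=\mathbb E\,(0,\dots,0,\phi(z_k),\dots,\phi(z_N)),\qquad\bar\Psi_k(y)=\int\Psi_k(y,u)\,du,$$
and $\bar\Psi_{N+1}=0$. Along any trajectory, $\Psi_k(y_{k-1},u_k)-\bar\Psi_{k+1}(y_k)$ has $\phi(z_k)$ in block $k$ and zeros elsewhere. Put $A_1=\Psi_1$ and $A_k=\Psi_k-\bar\Psi_k$ for $k\ge2$. Summing over $k$ gives
$$\Phi(w)=\sum_{k=1}^NA_k(y_{k-1},u_k). \tag{13}$$
Coupling two runs through the same later inputs and using (2), we also obtain
$$\|A_k(y,u)-A_k(y',u')\|\le\sqrt NL_\phi\Lambda\,(2|y-y'|+|u-u'|). \tag{14}$$

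*Step 2: signed averages.* Fix $k\in[N]$, a grid point $b\in(h\mathbb Z)^n\cap[0,1]^n$, and a cube $\Omega$ of the input grid of side $h$. Let $q=h^m$, and define the weights
$$\mu_1(u)=\mathbf 1_\Omega(u)/q,\qquad\mu_k(u)=\mathbf 1_\Omega(u)/q-1\quad(k\ge2).$$

Continue the experiment indefinitely. Let $t_1$ be the first $t\ge N$ with $|y_t-b|\le3h$, and let $t_{l+1}$ be the first such time with $t\ge t_l+N$. On $\{t_l<\infty\}$, set
$$X_l=\mu_k(u_{t_l+1})\,\Phi(w_{t_l-k+1}),\qquad\bar X_l=\frac1q\int_\Omega A_k(y_{t_l},u)\,du .$$
Set both to zero otherwise.

The $k$th transition of the window $w_{t_l-k+1}$ starts at time $t_l$. For $k\ge2$, the first $k-1$ blocks of its feature vector are $\mathcal P_{t_l}$-measurable and $\mu_k$ has mean zero. These blocks therefore vanish in conditional expectation. For every $k$, the remaining blocks give
$$\mathbb E[X_l\mid\mathcal P_{t_l}]=\int\mu_k(u)\Psi_k(y_{t_l},u)\,du=\bar X_l .$$
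The window ends no later than $t_l+N\le t_{l+1}$. Hence $X_l-\bar X_l$ is a martingale difference sequence. Its norm is at most $2\sqrt N/q$, and its conditional second moment is at most $N/q$.

*Step 3: concentration.* We use Bernstein's inequality in Hilbert space, which follows from [21, Theorem 3.4]. If martingale differences have norm at most $a$ and their conditional second moments sum to at most $V$, then their sum has norm at least $x$ with probability at most $2\exp\{-x^2/(2V+2ax/3)\}$. It follows that
$$\Big\|\frac1{\nu_0}\sum_{l=1}^{\nu_0}(X_l-\bar X_l)\Big\|\le\sqrt N\tau \tag{15}$$
except with probability $2e^{-\nu_0q\tau^2/4}$.

By the Chernoff bound, at most $2\nu_0q$ of the inputs $u_{t_l+1}$ with $l\le\nu_0$ lie in $\Omega$, except with probability $e^{-\nu_0q/3}$. There are at most $N(2/h)^{n+m}$ triples $(k,b,\Omega)$. Both statements therefore hold for all triples with probability at least $1-\delta$. This event does not involve the noise.

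*Step 4: assembly.* Let $w$ be covered. For each $k$, choose $b$ within $h$ of $y_{k-1}$ and $\Omega\ni u_k$. At least $N\nu_0$ true outputs with times between $N$ and $T-N$ lie within $3h$ of $b$. Hence $t_{\nu_0}\le T-N$, and all windows in (15) belong to the record.

Let $g^{(k)}$ have the entry $\mu_k(u_{t_l+1})/\nu_0$ at index $t_l-k+1$ for $l\le\nu_0$, and zeros elsewhere. Step 3 gives $\|g^{(k)}\|_1\le3$, and so $\|g^{(k)}\|^2\le3/(q\nu_0)\le\tau^2$. Each $y_{t_l}$ is within $4h$ of the state $y_{k-1}$ of $w$. By (14) and (15),
$$\Big\|A_k(y_{k-1},u_k)-\sum_jg^{(k)}_j\Phi(w_j)\Big\|\le\sqrt N(\tau+9L_\phi\Lambda h).$$

Take $g=\sum_kg^{(k)}$ and use (13). Replacing $w_j$ by $\hat w_j$ adds at most $\|g\|_1\sqrt NL_\phi h\le3N^{3/2}L_\phi h$. This proves (12). ∎

As in the linear lemma, a single vector $g$ matches all $N$ stages. Its negative entries cancel the parts of each window that are not wanted. This is why coverage of single states is enough.

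### B. Control Formulation and Performance Guarantees

We now let $\phi$ be the feature map of the Gaussian kernel $\exp(-\|z-z'\|^2/(2\sigma^2))$, for which we can take $L_\phi=\sqrt{2n+m}/\sigma$. Choose
$$\tau=\frac1{5N^{3/2}},\qquad\sigma=65\sqrt{2n+m}\,N^{3/2}\Lambda h, \tag{16}$$
so that $13L_\phi\Lambda h=\tau$. Let $\hat{\mathbf K}$ and $k(w)$ be the Gram matrix and kernel vector of (11) on the measured windows. Define the residual
$$R(w)=\min_g\Big\|\Phi(w)-\sum_jg_j\Phi(\hat w_j)\Big\|^2+\|g\|^2=N-k(w)^\top(\hat{\mathbf K}+I)^{-1}k(w).$$

Let $\hat y_{\rm ini}\in[0,1]^n$ measure the current state within $h$. Let $\mathcal U\subseteq[0,1]^{mN}$, and let the cost $c(u,y)$ be $L_c$-Lipschitz in $y$ in the maximum norm. The control problem is
$$\min_{u\in\mathcal U,\ y\in[0,1]^{nN}}c(u,y)\quad\text{s.t.}\quad R(\hat y_{\rm ini},u,y)\le\tfrac14 . \tag{17}$$

**Corollary IV.2.** *Let $f\in\mathcal F_L$, let the noise be at most $h$, and use (16). Put $\beta=(3+L)N\Lambda(\sigma\sqrt{\log T}+h)$.*

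*(i) For every record and every feasible $(u,y)$, the true response $y_{\rm sys}$ to $u$ satisfies $|y_{\rm sys}-y|\le\beta$. The realized cost is thus at most $c(u,y)+L_c\beta$.*

*(ii) On the event of Theorem IV.1, every covered trajectory that starts at the current state and has $u\in\mathcal U$ is feasible. The realized cost of a global minimizer of (17) thus exceeds the cost of any such trajectory by at most $L_c\beta$.*

*Proof.* (i) If $R(w)\le1/4$, the minimizing $g$ has $\|g\|_1\le\sqrt T/2$ and a feature error of at most $1/2$. Take the inner product of block $k$ of this error with $\phi(z_k)$. This gives
$$\sum_jg_j\langle\phi(z_k),\phi(\hat z_{j,k})\rangle\ge\tfrac12,$$
where $\hat z_{j,k}$ is the $k$th transition of $\hat w_j$. Some kernel value is therefore at least $T^{-1/2}$.

Hence $z_k$ lies within $e=\sigma\sqrt{\log T}+h$ of a true transition, and $|y_k-f(y_{k-1},u_k)|\le(2+L)e$. Iterating (2) from an initial error of at most $h$ gives the claim.

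(ii) Replacing the true initial state by $\hat y_{\rm ini}$ changes $\Phi(w)$ by at most $L_\phi h$. By (12) and (16),
$$R\le(2N^{3/2}\tau)^2+N^2\tau^2\le1/5 .$$
The cost bound now follows from (i). ∎

Together, the two parts give both directions of a Fundamental Lemma. Covered trajectories have a small residual, and sequences with a small residual are close to trajectories. Part (i) has the form of the guarantee in [6], with the assumed error bound replaced by an explicit one. It also applies to local minimizers of (17), which is a nonconvex problem.

## V. Comparison of Data Requirements

We return to the systems, data and error criterion of Theorem III.1.

Given $y_T$ and the future inputs $u$, define the *implicit predictor* as follows. For each $h\in\{1,1/2,1/4,\dots\}$ with $h\ge1/T$, form $R$ using (16). Take the smallest $h$ for which $R(y_T,u,y)\le1/4$ has a solution $y\in[0,1]^{nN}$, and return the last block of the lexicographically smallest solution. If no $h$ qualifies, return zero.

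**Theorem V.1.** *Let $L\in(0,1]$ and $T\ge4N$, and consider noise-free steady-state experiments.*

*(i) For every $f\in\mathcal F_L$, the implicit predictor satisfies*
$$\big(\mathbb E|y_{\rm prd}-y_{T+N}|^2\big)^{1/2}\le CN^5(\log T)^{3/2}\,T^{-1/(n+m)} .$$

*(ii) There are $c_0,T_0>0$, depending on $n,m,L$, such that for $T\ge T_0$ every predictor based on the record and the future inputs has root-mean-square error at least $c_0T^{-1/(n+m)}$ for some $f\in\mathcal F_L$.*

*Proof.* We prove (i) here and (ii) in Appendix B. Put $d=n+m\ge2$ and $\delta=1/T$. At scale $h$ we have $N\nu_0\le CN^4h^{-m}\log T$.

Apply Lemma II.3 to the grid cell of side $h$ that contains $y_t$, with $W=T-N$ and $\nu=N\nu_0+2N$. For $T\le t<T+N$, the preceding $W$ times are all at least $N$, and fewer than $2N$ of them exceed $T-N$. So $y_t$ fails to be visited with probability at most $\nu h^{-n}/W$.

A union bound over these $N$ times and Corollary IV.2(ii) show that scale $h$ has no solution with probability at most
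$$\min\{1,Ah^{-d}\}\le A^{2/d}h^{-2},\qquad A=CN^5\log T/T .$$

By Corollary IV.2(i), a solution at scale $h$ has error at most $Bh$, where $B=CN^{5/2}\sqrt{\log T}\ge1$. If the selected scale is not the finest, the next finer scale has no solution. If no scale is selected, scale $1$ has no solution and the error is at most one. There are at most $C\log T$ scales, so
$$\mathbb E|y_{\rm prd}-y_{T+N}|^2\le\frac{4B^2}{T^2}+\sum_h4B^2h^2\cdot A^{2/d}h^{-2}\le CB^2A^{2/d}\log T .$$
Since $d\ge2$, this gives (i). ∎

Table I summarizes Theorems III.1 and V.1.

**Table I.** Samples needed for accuracy $\varepsilon$ on $\mathcal F_L$.

| Regime | Best explicit kernel predictor | Implicit predictor |
|---|---|---|
| $L<1$ fixed, $N$ the settling time, $\varepsilon\to0$ | $\exp\big\{(1+o(1))\frac{m\log^2(1/\varepsilon)}{2\log(1/L)}\big\}$ | $\varepsilon^{-(n+m)+o(1)}$ |
| $L=1$, $\varepsilon=N^{-a}$ with $a$ a large constant, $N\to\infty$ | $\exp\{\Theta(N\log N)\}$ | polynomial in $N$ |

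The explicit and implicit predictors use the same experiment and the same horizon. The gap between them therefore comes from the representation alone.

## VI. Conclusions

For nonexpansive Lipschitz systems under uniform white excitation, we determined the leading exponent of the data requirement of explicit kernel predictors. It is superpolynomial for every kernel fixed in advance, and quadratic RoKDeePC inherits this limit. A time-additive kernel on whole trajectories admits an approximate Fundamental Lemma and attains the optimal exponent $n+m$.

The lower bounds do not cover kernels learned from the data, feedback experiments or analytic system classes. The implicit formulation is nonconvex, its constants are conservative, and for $L>1$ they grow with $L^N$. We have not evaluated it numerically.

## Appendix A: Proof of Theorem III.4

Again let $n=1$. Constants here may depend on $L,s,m,T_{\rm ini}$.

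Fix smooth functions $\chi_1,\chi_2$ of $u_{[1]}$ with values in $[0,1]$. Let them be supported in $(0,1/8)$ and $(1/8,1/4)$, respectively, and let each equal one on an interval. Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(-1/2,1/2)$ and equals one on $[-1/4,1/4]$.

Let $h=\varepsilon^{1/(2s^2)}$. For small $\varepsilon$, the set $\{\chi_1=1\}$ contains $M\ge c_1h^{-m}$ disjoint cubes of side $h$, with centers $u^{(i)}$. Put $\psi_i(u)=\prod_l\psi((u_{[l]}-u^{(i)}_{[l]})/h)$.

For $\lambda\in(0,1/3]$, $J\in[N-2]$ and $b\in\{0,1\}^J$, set
$$a=\lambda h^s,\qquad\varrho=a\lambda^J,\qquad\eta=\lambda\varrho^s,\qquad y^{(b)}=a\sum_{k=1}^J\lambda^{J-k}b_k .$$
Distinct points $y^{(b)}$ are at least $a\lambda^{J-1}/2\ge\varrho$ apart. For $\theta$ uniform on $\{0,1\}^M$, define
$$f_\theta(y,u)=\lambda\chi_1(u)\,y+a\sum_i\theta_i\psi_i(u)+\eta\,\chi_2(u)\sum_{b:\ \sum_kb_k\ {\rm odd}}\psi\Big(\frac{y-y^{(b)}}\varrho\Big).$$
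Within each sum the supports are disjoint. Thus $0\le f_\theta\le3\lambda$, and all derivatives of order at most $s$ are bounded by $C\lambda$. We fix $\lambda$, independently of $\varepsilon$ and $J$, so small that $f_\theta\in\mathcal F_L^s$.

An input with $u_{[1]}\ge1/4$ resets the state to zero, and each step reads at most one entry of $\theta$. The number $Z$ of steps since the last reset satisfies $\mathbb E\,2^Z\le2$. Given the inputs, count the values that $x_j$ takes as $\theta$ varies. The expectation of this count is at most $2^{T_{\rm ini}+1}$.

Let $E_0$ be the event that the last $T_{\rm ini}$ recorded inputs are resets, so $\mathbb P(E_0)=(3/4)^{T_{\rm ini}}$. On $E_0$, the past part of $x_T$ does not depend on $\theta$. The predictor then lies in a space $\mathcal W$ that contains the constants, depends only on the past inputs, and satisfies
$$\mathbb E[\mathbf 1_{E_0}\dim\mathcal W]\le1+H_c2^{T_{\rm ini}+1}.$$

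Let $E$ be the event that the last $J+2$ future inputs consist of a reset, then $J$ inputs in pairwise different sets $\{\psi_i=1\}$, and then an input with $\chi_2=1$. If $M\ge J^2$, then $\mathbb P(E)\ge e^{-CJ}$. Given $E$, the set $\omega$ of the $J$ indices is uniform over $D=\binom MJ$ possibilities, and
$$y_{T+N}=\frac\eta2\Big(1-\prod_{i\in\omega}(1-2\theta_i)\Big).$$
These products are orthonormal. By Lemma II.2, the mean-square error averaged over $\theta$ is at least
$$\frac{\eta^2}4\,\mathbb P(E)\Big(\mathbb P(E_0)-\frac{1+H_c2^{T_{\rm ini}+1}}D\Big).$$

Since $\eta=\lambda^{1+s(J+1)}\varepsilon^{1/2}$, we have $\eta^2\mathbb P(E)\mathbb P(E_0)/8\ge\varepsilon e^{-CJ}$. Take $J=\min\{N-2,\lfloor c_2\log(1/\varepsilon)\rfloor\}$, with $c_2$ so small that $\varepsilon e^{-CJ}>\varepsilon^2$. For small $\varepsilon$ we have $J\ge1$ and $M\ge J^2$.

Accuracy $\varepsilon$ now forces $1+H_c2^{T_{\rm ini}+1}\ge\mathbb P(E_0)D/2$. Finally,
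$$\log D\ge J\log(M/J)\ge\frac{J\log(1/\varepsilon)}{3s^2}$$
for small $\varepsilon$, which proves the theorem. ∎

## Appendix B: Proof of Theorem V.1(ii)

We adapt the usual local perturbation argument. Constants may depend on $n,m,L$.

Let $1/h$ be an even integer, and partition $[0,1]^{n+m}$ into cubes $\Omega$ of side $h$. For the cubes in $\{u_{[1]}\le1/2\}$, let $\psi_\Omega=(L/4)\,{\rm dist}(\cdot,\mathbb R^{n+m}\setminus\Omega)$, and let $\theta_\Omega$ be independent uniform bits. Define $f\in\mathcal F_L$ by
$$f_{[1]}(y,u)=\frac{u_{[1]}}2+\sum_\Omega\theta_\Omega\psi_\Omega(y,u),\qquad f_{[i]}(y,u)=Ly_{[i-1]}\quad(i\ge2).$$

The function $f_{[1]}$ increases in $u_{[1]}$ with slope at least $1/4$. Given $\theta$ and the past, the first entry of each new state therefore has density at most $4$. By the shift structure, $(y_{t-1},u_t)$ has density at most $C$ given $\theta$ and $\mathcal P_{t-n-1}$.

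After $n$ consecutive inputs with $u_{[1]}>1/2$, the state does not depend on $\theta$. Let $t_0\le1$ be the last time at which such a run ends. Then $\mathbb E(1-t_0)\le C$.

Put $t=T+N$, and assume $T>n$. The probability that $(y_{t-1},u_t)$ lies in a cube already used at one of the times $t_0+1,\dots,t-1$ is at most $CTh^{n+m}+nh^m$. Choose $h$ of order $c_1T^{-1/(n+m)}$. For small $c_1$ and large $T$, this probability is at most $1/8$. For small $c_2$, the probability that the point is within $c_2h$ of the boundary of its cube is also at most $1/8$.

With probability at least $1/4$, the point thus lies in an unused cube $\Omega\subseteq\{u_{[1]}\le1/2\}$ and satisfies $\psi_\Omega\ge Lc_2h/4$. Condition on all inputs and on $y_{t_0},\dots,y_{t-1}$. These determine the prediction, but the bit of an unused cube remains uniform. The mean-square error averaged over $\theta$ is therefore at least $(Lc_2h/8)^2/4$. ∎
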